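# Policy evaluation from short episodes: Flow balance and the hidden cost of a single path

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the model is well specified, temporal difference (TD) estimates of a value function are as accurate on a single trajectory as on i.i.d. transition pairs. We show that this equivalence fails for optimal procedures. Suppose that $n$ transitions are grouped into independent stationary episodes of length $L$, that rewards are bounded, and that the value function changes by at most $J$ in one step. For chains that are reversible or locally elliptic on a line, we show that the minimax rate over kernel classes is that of regression with noise variance
$$H\max\{H,J^2\}\,\min\{L,\;J^2,\;H^2/J^2\},\qquad H=(1-\gamma)^{-1}.$$
For diffusive chains, this is $H^2$ for independent pairs and $H^3$ for a single path. The rate is attained by adding a line integral to the TD equation. For arbitrary finite chains, we find the exact local minimax risk at every episode length. Least-squares TD is inefficient on independent pairs whenever its noise is nonzero, by a factor that can be as large as the relaxation time.

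## 1 Introduction

Policy evaluation is the problem of estimating the value function $V^*$ of a Markov reward process (MRP) from observed transitions. Two sampling models are standard. The transitions are either consecutive steps of one trajectory, or independent pairs $(X,X')$ with $X$ drawn from the stationary distribution.

Duan and Wainwright [1] compared these models for kernel least-squares temporal difference (LSTD) methods. They split the noise into two parts. One is inflated by the mixing time, but vanishes when $V^*$ lies in the function class. The other is a martingale, whose variance does not depend on how the transitions are grouped. In a well-specified model, LSTD therefore does equally well on a path, on pairs, and on episodes of intermediate length. With bounded rewards and $d$ features, its squared error is at most of order $H^3d/n$, up to logarithms.

This conclusion concerns one family of estimators. *Is a single path also as informative as independent pairs?*

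It is not. By stationarity, $g(X')-g(X)$ has mean zero for every function $g$, so it can be subtracted from any estimating equation. Along a path, these terms telescope and have no first-order effect. On independent pairs, they can cancel almost all of the martingale noise.

### 1.1 A preview

Consider the lazy random walk on $\{1,\dots,S\}$ that moves in each direction with probability $1/4$. On the *interval*, moves beyond the endpoints are suppressed. On the *ring*, they wrap around. Take
$$H=S^2,\qquad r(x)=\tfrac12+\tfrac12\cos\{2\pi(x-\tfrac12)/S\}.$$
The two MRPs have the same value function, stationary distribution and TD noise variance. The table gives the order of the asymptotic mean-squared error, multiplied by $n$, when the transition matrix is unknown. It is derived in Appendix C.

| | LSTD, either model | Best procedure, one path | Best procedure, i.i.d. pairs |
|---|---|---|---|
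| Interval | $H^3$ | $H^3$ | $H^2$ |
| Ring | $H^3$ | $H^3$ | $H^3$ |

Neither model is mis-specified. Even so, dependence costs a full factor of the mixing time on the interval. On the ring, an unknown circulation would change $V^*$ without changing the stationary distribution, and the advantage of independence disappears.

### 1.2 Related work

The closest results are the bounds for kernel LSTD on a path [1] and on pairs [2]. In a well-specified model, both have noise variance $H^2\sigma^2(V^*)$, where $\sigma^2(V^*)=\mathbb E\operatorname{Var}[V^*(X')\mid X]$. The worst case $H^3$ goes back to Azar et al. [3]. The LSTD variance is locally optimal for a generative model [4], for generic noisy linear equations [5], and for a single path [6]. Recent work refines the analysis of TD on paths [7] and pairs [8], and studies control variates for it [9]. Kobeissi and Bach [10] remove the blow-up of TD variance in the diffusion limit, using knowledge of the drift.

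It is classical that the marginal law of a stationary chain carries information about its transitions [11, 12]. Peng and Schick [13] developed efficiency theory for pairs with equal marginals, and the case $L=1$ of Theorem 3 is a projection formula of their type. Stationarity and reversibility have also been exploited in statistics [14], econometrics [15] and molecular kinetics [16]. Ollivier [17] related TD on reversible chains to Dirichlet forms. Our proofs borrow path comparison from Diaconis and Saloff-Coste [18] and a resolvent argument from Kipnis and Varadhan [19]. To our knowledge, the effect of this information on the rates of policy evaluation has not been determined before.

### 1.3 Contributions and paper organization

Theorem 1 gives a non-asymptotic bound for a corrected kernel LSTD estimate, improving the noise variance in [1, 2] by a factor as large as $H$. Theorem 2 matches it for every episode length, with no logarithmic gap. Theorem 3 gives the exact local minimax risk for finite chains without structural assumptions.

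Section 2 sets up the problem. Sections 3 and 4 state the upper and lower bounds, and Section 5 proves them. Two lemmas are deferred to the appendices.

**Notation.** For a function $f$ and a pair $(x,x')$, put $\Delta f=f(x')-f(x)$ and $\bar f=\{f(x)+f(x')\}/2$. Constants $c,C$ may change from line to line. They depend at most on the parameters $(\ell,\varrho)$ introduced below.

## 2 Background and problem set-up

### 2.1 Markov reward processes and episodes

Let $P$ be a transition kernel with stationary distribution $\mu$, and let $\pi$ be the law of a stationary pair $(X,X')$. The reward $r$ is known and takes values in $[0,1]$. We assume $H=(1-\gamma)^{-1}\ge9$. The value function and TD noise are
$$V^*=(I-\gamma P)^{-1}r,\qquad \varepsilon(x,x')=r(x)+\gamma V^*(x')-V^*(x).$$
Define $a(u,f)=\langle u,(I-\gamma P)f\rangle_\mu$. By stationarity,
$$a(u):=a(u,u)=H^{-1}\|u\|_\mu^2+\tfrac\gamma2\,\mathbb E(\Delta u)^2. \tag{1}$$

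We observe $n/L$ independent episodes, each started from $\mu$ and containing $L$ transitions. Thus $L=1$ gives i.i.d. pairs and $L=n$ gives a single path.

The mixing time $\tau\le\infty$ is the least $t$ with $\sup_x\|P^t(x,\cdot)-\mu\|_{\rm TV}\le1/4$. It is at most a constant multiple of the minorization parameter in [1].

### 2.2 Balanced routings

A *routing* is a known, possibly randomized, rule that joins each pair $(x,x')$ by a sequence $x=y_0,y_1,\dots$ ending at $x'$ after at most $\ell$ steps. Write $F_i=F(y_{i-1},y_i)$, and similarly $\Delta_if$ and $\bar f_i$. The *flow* of the routing is the measure
$$\pi^\sharp(A)=\mathbb E\sum_i\mathbf 1\{(y_{i-1},y_i)\in A\}.$$
Let $\pi^\top$ be the law of $(X',X)$.

**(BAL)** The flow is symmetric, and $\pi^\sharp\le\varrho\,(\pi+\pi^\top)/2$.

For every antisymmetric $F\in L^2(\pi)$, this condition and the Cauchy–Schwarz inequality give
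$$\mathbb E\sum_iF_i=0,\qquad \mathbb E\Big(\sum_i|F_i|\Big)^2\le\ell\varrho\,\mathbb EF(X,X')^2. \tag{2}$$

Here are three examples. Only the first assumes reversibility.

- **Reversible chains on any state space.** The one-step route has $\ell=\varrho=1$.
- **Chains on an interval of integers.** Suppose that jumps have size at most $\ell$, and each unit step within the interval has probability at least $q$. Route by unit steps. Stationarity makes the flows up and down across each cut equal. Since $\mu(x\pm1)\ge q\mu(x)$, one can take $\varrho=2\ell q^{-\ell}$.
- **Small-step chains on $[0,1]$.** Suppose that jumps are $O(h)$, that $\mu$ has a bounded density, and that $\pi$ has density at least of order $1/h$ on $\{|x-x'|\le2h\}$. Divide the interval into cells of width $h$. Route through an independent uniform point in each cell from that of $x$ to that of $x'$. The first and last steps mirror each other in law, and the other steps balance across cuts. Both $\ell$ and $\varrho$ are bounded independently of $h$.

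### 2.3 The balanced kernel LSTD estimate

Let $\mathbb H$ be a separable reproducing kernel Hilbert space with a bounded kernel. Draw an independent route for each observed transition, and let $\widehat{\mathbb E}$ average over the $n$ routed transitions. The line integral
$$\mathsf I(u,f)=\sum_i\bar u_i\,\Delta_if$$
has mean zero by (2). Given $\lambda>0$, let $\tilde f\in\mathbb H$ solve
$$\widehat{\mathbb E}\Big[u(x)\{r(x)+\gamma\tilde f(x')-\tilde f(x)\}-\gamma\,\mathsf I(u,\tilde f)\Big]=\lambda\langle u,\tilde f\rangle_{\mathbb H}\quad\text{for all }u\in\mathbb H. \tag{3}$$
This is a finite linear system in the representers of the route points. Without $\mathsf I$, it is kernel LSTD. The *balanced estimate* $\hat f$ is $\tilde f$ clipped to $[0,H]$, or zero if (3) has no unique solution.

For a reversible chain, $\tilde f$ minimizes the convex objective
$$\widehat{\mathbb E}\big[H^{-1}\{f(x)-Hr(x)\}^2+\tfrac\gamma2(\Delta f)^2\big]+\lambda\|f\|_{\mathbb H}^2 .$$

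## 3 Non-asymptotic upper bounds

### 3.1 Statement of upper bound

We impose two further conditions. The first always holds with $J=H$.

**(INC)** For some $J\in[1,H]$, we have $|\Delta V^*|\le J$ almost surely.

For $\delta>0$, put $\|f\|_\delta^2=\|f\|_\mu^2+\delta^2\|f\|_{\mathbb H}^2$.

**(KER)** There are $d,\theta\ge1$ such that every $f\in\mathbb H$ satisfies
$$\|f\|_\infty^2\le d\,\|f\|_\delta^2,\qquad (\Delta f)^2\le \frac{\theta d}{H}\,\|f\|_\delta^2,$$
the latter on a fixed set of pairs of full $\pi$-measure.

Suppose, as in [1], that the kernel has eigenvalues $\nu_j$ and eigenfunctions bounded by $\kappa$. By Cauchy–Schwarz, (KER) then holds with $\theta=4H$ and any $d\ge\max\{1,\kappa^2\sum_j\nu_j/(\nu_j+\delta^2)\}$.

Define the *critical episode length* and *noise level* by
$$L_*=\min\{J^2,\,H^2/J^2\},\qquad \zeta_L^2=H\max\{H,J^2\}\min\{L,L_*\}. \tag{4}$$
Also put $m=\min\{L,\;1+\tau\lceil4\log_2n\rceil\}$.

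**Theorem 1 (Non-asymptotic upper bound).** *Assume (BAL), (INC), (KER) and $\|V^*\|_{\mathbb H}\le R$. If $n\ge Cm\theta^2d\log(2n)$, then the balanced estimate with $\lambda=\delta^2/H$ satisfies*
$$\mathbb E\|\hat f-V^*\|_\mu^2\le C\Big\{R^2\delta^2+\frac{\zeta_L^2\,d}{n}\Big\}. \tag{5}$$

**Proof overview.** When LSTD is tested against $u$, its main noise term is $u\,\Delta V^*$. The line integral replaces this by terms of the form $\Delta u\,\Delta V^*$. The Bellman equation amplifies noise by a factor $H$ only along slowly varying functions $u$, and for these the new noise is small.

### 3.2 Consequences for specific kernels

For kernels with bounded eigenfunctions and sufficiently large $n$, optimizing (5) over $\delta$ gives the rates
$$\frac{\zeta_L^2\,d}{n}\quad(\text{rank }d),\qquad\quad R^{\frac2{2\alpha+1}}\Big(\frac{\zeta_L^2}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}\quad(\nu_j\asymp j^{-2\alpha},\ \alpha>\tfrac12). \tag{6}$$

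### 3.3 Diffusive chains

Suppose that states joined by a transition satisfy
$$\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\rm TV}\lesssim(1+t)^{-1/2},$$
as they do for a lazy random walk on a grid. Summing against $\gamma^t$ gives $J\lesssim\sqrt H$ for every bounded reward. Hence
$$\zeta_L^2\lesssim H^2\min\{L,H\}.$$
For pairs and a kernel of rank $d$, the normalized value function $V^*/H$ is therefore estimated at rate $d/n$, with no dependence on the horizon. If the steps have length $O(H^{-1/2})$ and the orthonormal features are Lipschitz uniformly in $H$, then $\theta$ is bounded. The sample size condition is then horizon-free as well.

## 4 Lower bounds on policy evaluation

### 4.1 Statement of minimax lower bound

As in [1], we prescribe the eigenvalues and construct the kernel. Fix $J\in[1,H]$, a power of two $d$, eigenvalues $\nu_1\ge\dots\ge\nu_{d+1}>0$, and a radius $R\ge2H/\sqrt{\nu_1}$.

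**Theorem 2 (Minimax lower bound).** *Suppose that $n\ge H^2d$ and $L$ divides $n$. There are a probability measure $\mu_0$, a kernel, and a family of MRPs with a common reward in $[0,1]$, such that:*

- *under $\mu_0$, the kernel has the given eigenvalues and eigenfunctions bounded by $C$;*
- *every chain is reversible, with $\tau\le CH$ and $\mu_0/2\le\mu\le2\mu_0$;*
- *every value function satisfies (INC) and $\|V^*\|_{\mathbb H}\le R$.*

*Over this family, every estimator satisfies*
$$\sup\ \mathbb E\|\hat f-V^*\|_\mu^2\ge c\min\Big\{R^2\nu_{d+1},\ \frac{\zeta_L^2\,d}{n}\Big\}. \tag{7}$$

### 4.2 Exact local minimax risk

Now let $P$ be any irreducible aperiodic kernel on a finite set, with adjoint $P^*$ in $L^2(\mu)$. We fix $L$ and let $n\to\infty$, writing $L=\infty$ for a single path.

Put $\mathsf Mg(x,x')=g(x')-Pg(x)$, and abbreviate $u(x)\varepsilon(x,x')$ to $u\varepsilon$. Define the quadratic forms
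$$v_L(u)=\min_g\Big\{\|u\varepsilon-\mathsf Mg\|_\pi^2+L\|(I-P)g\|_\mu^2\Big\},\qquad v_\infty(u)=\|u\varepsilon\|_\pi^2. \tag{8}$$
Let $u_h=(I-\gamma P^*)^{-1}h$, and set
$$\mathcal R_L=\sum_hv_L(u_h),$$
where $h$ ranges over any orthonormal basis of $L^2(\mu)$. Finally, let $\tau_{\rm ac}$ be the supremum of $\|\mathsf Mg\|_\pi^2/\|(I-P)g\|_\mu^2$ over nonconstant $g$. This is the largest integrated autocorrelation time of the chain.

**Theorem 3 (Exact risk).**

*(a) For every $L\le\infty$, every sequence of estimators satisfies*
$$\lim_{\rho\to\infty}\liminf_{n\to\infty}\ \sup_{\|P'-P\|\le\rho/\sqrt n}n\,\mathbb E_{P'}\|\hat f-V^*(P')\|_\mu^2\ge\mathcal R_L,$$
*where $P'$ ranges over kernels with the same support as $P$.*

*(b) There is a regular estimator for which $\sqrt n(\hat f-V^*)$ converges in law to a centered Gaussian $Z$ with $\mathbb E\|Z\|_\mu^2=\mathcal R_L$. For LSTD, the corresponding value is $\mathcal R_\infty$ at every $L$.*

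*(c) If $L<\infty$ and $\mathbb E\varepsilon^2>0$, then*
$$\mathcal R_L<\mathcal R_\infty\le(1+\tau_{\rm ac}/L)\,\mathcal R_L. \tag{9}$$
*Moreover, with $\beta_u(x')=\mathbb E[u\varepsilon\mid X'=x']$ and $P_s=(P+P^*)/2$,*
$$v_\infty(u)=v_1(u)+\tfrac12\big\langle\beta_u,(I-P_s)^{-1}\beta_u\big\rangle_\mu. \tag{10}$$

Identity (10) locates a mixing term inside the martingale variance. The TD noise has no drift forward in time, but it has the backward drift $\beta_u$. A single path pays for the integrated autocovariance of this drift under $P_s$, while independent pairs do not.

### 4.3 Comparison with upper bound

Theorem 2 matches both rates in (6). For polynomial decay, take $d\asymp(R^2n/\zeta_L^2)^{1/(2\alpha+1)}$. In the minimax sense, an episode of length $L\le L_*$ is therefore worth only a constant number of independent transitions.

The ratio between the noise variances for a path and for pairs is $L_*$. It equals $H$ at $J=\sqrt H$, and equals one at both $J=1$ and $J=H$. This explains why worst-case bounds over all bounded rewards show no difference between the models.

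Condition (BAL) cannot be dropped. Near the ring of Section 1.1, the remaining conditions hold with $J\asymp d\asymp\sqrt H$. Bound (5) would give $H^{5/2}/n$ for pairs, whereas $\mathcal R_1\asymp H^3$.

## 5 Proofs

We write $V=V^*$ throughout.

### 5.1 Proof of Theorem 1

For one routed transition, define
$$\alpha(u,f)=\frac{u(x)f(x)}H+\gamma\sum_i\{\bar u_i-u(x)\}\Delta_if,\qquad \psi(u)=u(x)r(x)-\alpha(u,V). \tag{11}$$
Since $\sum_i\Delta_if=\Delta f$, we have
$$\alpha(u,f)=u(x)\{f(x)-\gamma f(x')\}+\gamma\mathsf I(u,f).$$
Thus $\mathbb E\alpha=a$, and $\psi(u)=u\varepsilon-\gamma\mathsf I(u,V)$ has mean zero. Put $\hat a=\widehat{\mathbb E}\alpha$ and $\hat\psi=\widehat{\mathbb E}\psi$.

Let $B(u,f)=a(u,f)+\lambda\langle u,f\rangle_{\mathbb H}$ and $\|u\|_B^2=B(u,u)$. This is an equivalent Hilbert norm on $\mathbb H$. By (1) and (KER),
$$\|u\|_\delta^2\le H\|u\|_B^2,\qquad \|u\|_\infty^2\le Hd\|u\|_B^2,\qquad(\Delta u)^2\le\theta d\|u\|_B^2. \tag{12}$$

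**Lemma 1.** *For every bounded $u$, we have $\mathbb E\hat\psi(u)^2\le C\zeta_L^2\,a(u)/(Hn)$.*

**Lemma 2.** *With probability at least $1-2n^{-2}$,*
$$|(\hat a-a)(u,f)|\le\tfrac12\theta^{-1/2}\|u\|_B\|f\|_B\quad\text{for all }u,f\in\mathbb H.$$

See Appendices A and B for the proofs.

On the event of Lemma 2, equation (3) is coercive and so has a unique solution. Its error $e=\tilde f-V$ satisfies
$$B(u,e)=\hat\psi(u)-\lambda\langle u,V\rangle_{\mathbb H}+(a-\hat a)(u,e).$$
By the Lax–Milgram lemma, $e=e_1+e_2+e_3$, where $B(\cdot,e_j)$ equals the $j$th term on the right. We have $\|e_2\|_B\le\sqrt\lambda R$ and $\|e_3\|_B\le\frac12\theta^{-1/2}\|e\|_B$. Consequently,
$$\|e_3\|_B\le\theta^{-1/2}(\|e_1\|_B+\|e_2\|_B).$$
Together with (12), this gives
$$\|e\|_\mu^2\le C\big\{\|e_1\|_\mu^2+H\theta^{-1}\|e_1\|_B^2+R^2\delta^2\big\}. \tag{13}$$

The function $e_1$ is defined on the whole sample space. For each $x$, let $u_x$ solve $B(u_x,f)=f(x)$ for all $f\in\mathbb H$. Then $\|u_x\|_B^2=u_x(x)$, so (12) gives $\|u_x\|_B^2\le Hd$. Since $e_1(x)=\hat\psi(u_x)$, Lemma 1 yields
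$$\mathbb E\|e_1\|_\mu^2\le C\zeta_L^2d/n .$$

Next, let $(f_j)$ be an orthonormal basis for $\|\cdot\|_B$. Parseval's identity, (1) and (12) give $\sum_ja(f_j)\le2\theta d$. Hence
$$\mathbb E\|e_1\|_B^2\le\sum_j\mathbb E\hat\psi(f_j)^2\le C\,\frac{\zeta_L^2\,\theta d}{Hn}.$$
Substitute these two bounds into (13). Clipping cannot increase the error, and the exceptional event contributes at most $2H^2/n^2\le2\zeta_L^2d/n$. This proves (5). ∎

### 5.2 Proof of Theorem 2

We perturb a random walk on a tree, keeping both its transitions and its stationary distribution hard to distinguish.

**Parameters.** Put $L_0=\min\{L,L_*\}$ and $k=\max\{3,\lfloor\sqrt{L_0}\rfloor\}$. Then $L_0/4\le k^2\le\min\{9L_0,H\}$. Choose a holding parameter $K$, a slope $s$, and signs $b(x)$ for $0<x<k$ as follows.

| Case | $K$ | $s$ | $b(x)$ |
|---|---|---|---|
| A: $J^2\le H$ | $k$ | $k/12$ | $1$ |
| B: $J^2>H$ | $H/k$ | $J/12$ | $\operatorname{sign}(x-k/2)$ |

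Set $b(0)=b(k)=0$ and $p=k/K$. In both cases,
$$k\le K\le H/k,\qquad 4s\le\min\{J,K,H/k\},\qquad s^2H^2p\asymp\zeta_L^2. \tag{14}$$

**The base MRP.** The tree has a hub $o$ and $2d$ legs, indexed by $(j,\pm)$. Each leg has positions $0,\dots,k$. Consecutive positions are joined with conductance one, and position $0$ is joined to the hub with conductance $K/H$.

Give weight $w=4$ to interior positions, $w=4K$ to positions $0$ and $k$, and $w=8dK$ to the hub. The kernel $P_0$ crosses an edge with probability equal to its conductance divided by the current weight, and otherwise holds. Its stationary distribution is $\mu_0\propto w$. The total weight lies between $24dK$ and $32dK$.

Let $V_0=H/2+sx$ at position $x$, and $V_0(o)=H/2$. Define $r=(I-\gamma P_0)V_0$. Since $V_0/H\in[\frac12,\frac34]$ and $|V_0-P_0V_0|\le s/(4K)\le1/16$, we have $r\in[0,1]$.

**Perturbation directions.** Let $b_j$ equal $\pm b$ on leg $(j,\pm)$ and zero elsewhere. Put $\varphi_j=(I-\gamma P_0)^{-1}b_j$. Exchanging these two legs changes the sign of $\varphi_j$, so it vanishes outside them. On them it equals $\pm\varphi$, where $\varphi=(I-\gamma P_\dagger)^{-1}b$ and $P_\dagger$ is the walk on one leg killed at the hub. In particular, $V_0,\varphi_1,\dots,\varphi_d$ are orthogonal in $L^2(\mu_0)$. We claim that
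$$\|\varphi_j\|_\infty\le8Hp,\qquad \|\varphi_j\|_{\mu_0}^2\ge c(Hp)^2/d. \tag{15}$$

The expected number of visits to $y$ before hitting $o$ is at most $w(y)$ times the resistance between $y$ and $o$. This resistance is at most $k+H/K\le2H/K$. Summing over interior positions gives the first bound.

For the second, take $z(x)=1$ in case A and $z(x)=x/k$ in case B. Direct calculation gives $|(I-\gamma P_\dagger)z|\le2/H$ and $\sum wzb\ge k-2\ge k/3$. By self-adjointness,
$$\frac k3\le\sum w\,\varphi\,(I-\gamma P_\dagger)z\le\frac2H\sum w|\varphi| .$$
A leg has weight at most $12K$, so Cauchy–Schwarz completes (15).

**The family.** For a small universal $c_0>0$ and $\omega\in\{-1,1\}^d$, put
$$t^2=c_0\min\Big\{\frac d{np},\ \frac{R^2\nu_{d+1}}{(sHp)^2}\Big\},\qquad V_\omega=V_0+st\sum_j\omega_j\varphi_j.$$
Since $n\ge H^2d$ and $kK\le H$,
$$kt\le\sqrt{c_0},\qquad\|V_\omega-V_0\|_\infty\le8s\sqrt{c_0p}\le s/2. \tag{16}$$
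Thus $V_\omega$ changes by at most $2s\le J$ across any edge.

Define $P_\omega$ by changing only the moves from interior positions. At position $x$ of leg $(j,\pm)$, move up with probability $(1+t_x)/4$ and down with probability $(1-t_x)/4$, where
$$t_x=\frac{4st\,\omega_jb_j(x)}{\gamma\{V_\omega(x+1)-V_\omega(x-1)\}}.$$
The difference in braces is at least $s$, so $|t_x|\le5t$. By construction,
$$\gamma(P_\omega-P_0)V_\omega=st\sum_j\omega_jb_j .$$
It follows that $(I-\gamma P_\omega)V_\omega=r$. Hence $V_\omega$ is exactly the value function of $P_\omega$.

**Stationary distributions.** Each $P_\omega$ is reversible because its graph is a tree. Detailed balance gives stationary weights $we^{\Lambda}$, with $\Lambda=0$ at the hub and at position $0$. Along a leg,
$$|\Lambda(x)|\le Ckt,\qquad \Lambda(k)=2\sum_{0<x<k}\operatorname{artanh}t_x .$$
For small $c_0$, this gives $\mu_0/2\le\mu_\omega\le2\mu_0$. The heavy endpoint satisfies the stronger bound
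$$|\Lambda(k)|\le Ckt\sqrt p. \tag{17}$$
In case A this holds because $p=1$. In case B, we have $b(k-x)=-b(x)$, so (16) gives $|t_x+t_{k-x}|\le Ct\sqrt p$. Pairing terms proves (17).

Weights and conductances change only by constant factors. The resistance bound therefore shows that the hub is hit in expected time at most $CH$ from every state. The hub is left with probability $1/(4H)$ per step. Hence $P_\omega^T(x,o)\ge c$ for all $x$ and some $T\le CH$, which implies $\tau\le CH$.

**The kernel.** Let $W$ be a $d\times d$ Hadamard matrix. Assign the given eigenvalues to
$$\phi_1=\frac{V_0}{\|V_0\|_{\mu_0}},\qquad\phi_{i+1}=\frac1{\sqrt d}\sum_jW_{ij}\frac{\varphi_j}{\|\varphi_j\|_{\mu_0}}.$$
These functions are orthonormal, and are uniformly bounded by (15) and the disjointness of the supports. Moreover,
$$\|V_\omega\|_{\mathbb H}^2\le H^2/\nu_1+(8stHp)^2/\nu_{d+1}\le R^2.$$

**Testing.** Suppose that $\omega$ and $\omega'$ differ in one coordinate. Their transitions and unnormalized weights differ only on two legs. The interiors of these legs have mass at most $Cp/d$, and their endpoints have mass at most $C/d$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence and using (17), we obtain
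$$\mathrm{KL}(\mu_\omega\|\mu_{\omega'})\le\frac{Cpk^2t^2}{d},\qquad \mathbb E_{\mu_\omega}\mathrm{KL}\big(P_\omega(X,\cdot)\,\|\,P_{\omega'}(X,\cdot)\big)\le\frac{Cpt^2}{d}.$$
By the chain rule and $k^2\le9L$, the divergence between the two data sets is at most
$$C\Big(\frac{nk^2}L+n\Big)\frac{pt^2}d\le Cc_0\le\frac12 .$$

Assouad's lemma [20, Theorem 2.12] states that, under this bound, every estimate of $\omega$ has worst-case expected Hamming error at least $d/4$. Apply it to $\hat\omega_j=\operatorname{sign}\langle\hat f,\varphi_j\rangle_{\mu_0}$. Each wrong sign contributes at least $s^2t^2\|\varphi_j\|_{\mu_0}^2$ to $\|\hat f-V_\omega\|_{\mu_0}^2$. By (15), the worst-case risk is at least $c(stHp)^2$. The choice of $t$ and (14) now give (7). ∎

### 5.3 Proof of Theorem 3

**Part (a).** Perturb $P$ to $P(1+\eta\xi)$, where $\mathbb E[\xi\mid X]=0$. Let $\dot\mu$ and $\dot V$ be the derivatives of $\log\mu$ and $V$ at $\eta=0$. Differentiating the stationarity and Bellman equations gives
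$$\langle\dot\mu,(I-P)g\rangle_\mu=\langle\xi,\mathsf Mg\rangle_\pi,\qquad\langle h,\dot V\rangle_\mu=\langle\xi,u_h\varepsilon\rangle_\pi. \tag{18}$$
An episode has score $\dot\mu(X_0)+\sum_{t<L}\xi(X_t,X_{t+1})$. Its terms are orthogonal, so the information per transition is
$$\mathcal I_L(\xi)=\|\xi\|_\pi^2+L^{-1}\|\dot\mu\|_\mu^2 .$$
For every $g$, equation (18) gives
$$\langle h,\dot V\rangle_\mu=\langle\xi,u_h\varepsilon-\mathsf Mg\rangle_\pi+\langle\dot\mu,(I-P)g\rangle_\mu. \tag{19}$$
By Cauchy–Schwarz,
$$\langle h,\dot V\rangle_\mu^2\le v_L(u_h)\,\mathcal I_L(\xi). \tag{20}$$

Let $g$ minimize (8), and take $\xi=u_h\varepsilon-\mathsf Mg$. The normal equations and (18) give $\dot\mu=L(I-P)g$, so equality holds in (20). For $L=\infty$, take $g=0$. Thus $v_L(u_h)$ is the Cramér–Rao bound for $\langle h,V\rangle_\mu$.

The experiments are locally asymptotically normal. For finite $L$ they are smooth multinomial models, and for a path this follows from the martingale central limit theorem. The Hájek–Le Cam theorem [21, Section 3.11] bounds the local minimax quadratic risk below by the trace of the Cramér–Rao covariance. That trace is $\mathcal R_L$.

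**Part (b).** Let $\hat P$ be the matrix of transition frequencies. LSTD is $\hat f_0=(I-\gamma\hat P)^{-1}r$, and the resolvent identity gives
$$\langle h,\hat f_0-V\rangle_\mu=\widehat{\mathbb E}[u_h\varepsilon]+o_p(n^{-1/2}).$$
This martingale has asymptotic variance $v_\infty(u_h)$ at every $L$, which also settles $L=\infty$.

For finite $L$, let $g_x$ be the mean-zero minimizer in (8) for $u=u_h$ with $h=\mathbf 1_x/\mu(x)$. Compute $\hat g_x$ in the same way from $\hat P$; it is consistent by continuity. Let $\hat\mu_{\rm in}$ be the empirical law of the initial states, and set
$$\hat f(x)=\hat f_0(x)+\hat\mu_{\rm in}\big[(I-\hat P)\hat g_x\big].$$
Both $\hat\mu_{\rm in}-\mu$ and $\hat P-P$ are $O_p(n^{-1/2})$, and $\mu(I-P)=0$. Therefore
$$\hat f(x)-V(x)=\widehat{\mathbb E}[u_h\varepsilon-\mathsf Mg_x]+\hat\mu_{\rm in}[(I-P)g_x]+o_p(n^{-1/2}).$$
The two averages are centered and uncorrelated, with total variance $v_L(u_h)/n$. The central limit theorem gives the stated limit. Equation (19) and Le Cam's third lemma give regularity.

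**Part (c).** Choose a basis containing $h=1$, for which $u_h=H$. Since $\varepsilon=\gamma\mathsf MV$, taking $g$ to be a small positive multiple of $V$ shows that $v_L(u_h)<v_\infty(u_h)$. Also $v_L\le v_\infty$ in every direction, which proves the strict inequality.

For any $u$, with $g$ minimizing (8),
$$\|u\varepsilon\|_\pi\le\|u\varepsilon-\mathsf Mg\|_\pi+\sqrt{\tau_{\rm ac}}\,\|(I-P)g\|_\mu\le\sqrt{(1+\tau_{\rm ac}/L)\,v_L(u)}.$$
This completes (9).

Finally, $\Delta g=\mathsf Mg-(I-P)g$, and functions of $X$ are orthogonal to $u\varepsilon-\mathsf Mg$. Hence
$$v_1(u)=\min_g\|u\varepsilon-\Delta g\|_\pi^2=v_\infty(u)+2\min_g\big\{\langle g,(I-P_s)g\rangle_\mu-\langle\beta_u,g\rangle_\mu\big\}. \tag{21}$$
Since $\beta_u$ has mean zero, minimizing gives (10). ∎

## 6 Discussion

A martingale error term makes TD insensitive to temporal dependence. Our results show that this can happen because TD pays the cost of dependence even when the data are independent. For diffusive chains with balanced flow, the cost is a full power of the horizon, and independent restarts remove it.

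Theorem 1 requires a known routing, while Theorem 3 needs no such knowledge but is asymptotic and restricted to finite spaces. Learning the correction in a general state space remains open. All three theorems also assume correct specification. Under mis-specification, long episodes permit the look-ahead that reduces approximation error [1], so the best episode length must balance that benefit against the cost found here.

## Appendix A. Proof of Lemma 1

Put $T(u)=\sum_i|\Delta_iu|$. Then $|\bar u_i-u(x)|\le T(u)$, and (1) and (2) give $\mathbb ET(u)^2\le Ca(u)$. By (BAL), the almost sure increment bounds in (INC) and (KER) also hold for every step of a route.

Let $\Psi$ be the sum of $\psi(u)$ over one episode. Independence of the episodes gives $\mathbb E\hat\psi(u)^2=\mathbb E\Psi^2/(nL)$.

**Short episodes.** Let $D=r-V/H$, so that $|D|\le1$. By (11),
$$\psi(u)=u(x)D(x)-\gamma\sum_i\{\bar u_i-u(x)\}\Delta_iV .$$
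Thus $|\psi(u)|\le|u(x)|+\ell J\,T(u)$, and
$$\mathbb E\psi(u)^2\le C(H+J^2)\,a(u),\qquad\mathbb E\Psi^2\le L^2\,\mathbb E\psi(u)^2. \tag{22}$$

**Long episodes.** Put $\Gamma=\mathbb E(\bar u\,\Delta V)^2$ and
$$\psi_0(x)=\mathbb E[\psi(u)\mid X=x]=-\gamma\,\mathbb E[\mathsf I(u,V)\mid X=x].$$
For $g\in L^2(\mu)$, the function $\bar g\,\bar u\,\Delta V$ is antisymmetric. Using both parts of (2),
$$|\langle\psi_0,g\rangle_\mu|=\gamma\Big|\mathbb E\sum_i\{g(X)-\bar g_i\}\bar u_i\Delta_iV\Big|\le\ell\varrho\sqrt\Gamma\,\|\Delta g\|_\pi. \tag{23}$$

Take $g=\{(1+L^{-1})I-P\}^{-1}\psi_0$. Then
$$L^{-1}\|g\|_\mu^2+\tfrac12\|\Delta g\|_\pi^2=\langle\psi_0,g\rangle_\mu .$$
By (23), $\|\Delta g\|_\pi^2\le C\Gamma$ and $\|g\|_\mu^2\le CL\Gamma$. Moreover,
$$\sum_{t<L}\psi_0(X_t)=\frac1L\sum_{t<L}g(X_t)+g(X_0)-g(X_L)+\sum_{t<L}\mathsf Mg(X_t,X_{t+1}).$$
The last sum is a martingale and $\|\mathsf Mg\|_\pi\le\|\Delta g\|_\pi$. The left side therefore has second moment at most $CL\Gamma$. Its difference from $\Psi$ is also a martingale, so
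$$\mathbb E\Psi^2\le CL\{\mathbb E\psi(u)^2+\Gamma\}. \tag{24}$$

**Bounding $\Gamma$.** First, $\Gamma\le J^2\|u\|_\mu^2\le HJ^2a(u)$. For a second bound, start from
$$\Gamma\le2\,\mathbb E[u(X)^2(\Delta V)^2]+J^2\,\mathbb E(\Delta u)^2.$$
We have $(\Delta V)^2=\Delta(V^2)-2V(X)\Delta V$ and $\mathbb E[\Delta V\mid X]=-D/\gamma$. Applying (2) to $\bar u^2\Delta(V^2)$ gives
$$\mathbb E[u(X)^2(\Delta V)^2]=\mathbb E\sum_i\{u(X)^2-\bar u_i^2\}\Delta_i(V^2)+\frac2\gamma\,\mathbb E[u^2VD].$$
The last term is at most $3H^2a(u)$. In the sum, use
$$|u(X)^2-\bar u_i^2|\le T(u)\{2|\bar u_i|+T(u)\},\qquad|\Delta_i(V^2)|\le2H|\Delta_iV| .$$
Cauchy–Schwarz, (2) and $J\le H$ now yield
$$\Gamma\le CH\sqrt{a(u)\Gamma}+CH^2a(u).$$
Hence $\Gamma\le CH^2a(u)$.

Since $H+J^2\le2\min\{HJ^2,H^2\}$, equations (22) and (24) combine to give
$$\mathbb E\hat\psi(u)^2\le\frac Cn\min\{L(H+J^2),\,HJ^2,\,H^2\}\,a(u)\le\frac{C\zeta_L^2}{Hn}\,a(u).\qquad∎$$

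## Appendix B. Proof of Lemma 2

We use the intrinsic-dimension Bernstein inequality [22, Theorem 7.3.1], which extends to Hilbert spaces [23]. Let $Z_i$ be independent centered Hilbert–Schmidt operators with $\|Z_i\|\le U$. Suppose that a trace-class operator $W$ dominates both $\sum\mathbb EZ_iZ_i^*$ and $\sum\mathbb EZ_i^*Z_i$. Then, for $t\ge\|W\|^{1/2}+U/3$,
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>t\Big)\le C\,\frac{\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Ut/3}\Big). \tag{25}$$

Work in $(\mathbb H,\|\cdot\|_B)$. Let the operator $A$ represent $\alpha$, and let $Q$ represent the quadratic form
$$q(u)=u(x)^2/H+\ell\sum_i(\Delta_iu)^2.$$
By (11), $\alpha(u,f)^2\le q(u)q(f)$. By (12), $\operatorname{tr}Q\le C\theta d$. By (1) and (BAL), $\|\mathbb EQ\|\le C$. It follows that
$$\|A\|\le C\theta d,\qquad AA^*\preceq C\theta d\,Q,\qquad A^*A\preceq C\theta d\,Q .$$

For $N$ independent transitions, apply (25) with $W=CN\theta d(\mathbb EQ+\Pi)$, where $\Pi$ is any rank-one projection. If $N\ge C\theta^2d$, their average differs from $\mathbb EA$ by more than $\frac12\theta^{-1/2}$ with probability at most
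$$C\theta d\exp\{-cN/(\theta^2d)\}.$$
For $N\ge\lfloor n/m\rfloor$, the sample size condition makes this at most $n^{-3}$.

Concatenate the episodes and group the transitions by index modulo $m$. If $m=L$, each group is i.i.d. Otherwise, successive members lie in different episodes or are separated by $m-1$ steps. The distance to stationarity after $j\tau$ steps is at most $2^{-j}$, so each group is within total variation $n^{-3}$ of an i.i.d. sample. Since $\hat a$ is a convex combination of the group averages, a union bound over at most $n$ groups completes the proof. ∎

## Appendix C. Calculations for the preview

For both chains, $r-\frac12$ is an eigenfunction with eigenvalue $p_*=1-\sin^2(\pi/S)$. Thus
$$V=\frac H2+\frac{r-1/2}{1-\gamma p_*},\qquad J\asymp\sqrt H,\qquad \mathbb E\varepsilon^2\asymp\|\varepsilon\|_\infty^2\asymp H.$$
The ordered eigenvalues satisfy $1-\gamma p_j\asymp(1+j^2)/H$ for $0\le j<S$, and $\tau_{\rm ac}\asymp H$. Using the eigenbasis in the definition of $\mathcal R_\infty$ gives
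$$H^2\,\mathbb E\varepsilon^2\le\mathcal R_\infty\le\|\varepsilon\|_\infty^2\sum_j(1-\gamma p_j)^{-2}.$$
Hence $\mathcal R_\infty\asymp H^3$.

On the interval, $\gamma\bar u\,\Delta V$ has the form $\Delta g$. Equations (21) and (22) give $v_1(u)\le CHa(u)$, so
$$\mathcal R_1\le CH\sum_j(1-\gamma p_j)^{-1}\le CH^2.$$
Combining $\mathcal R_L\le L\mathcal R_1$ with (9) yields $\mathcal R_L\asymp H^2\min\{L,H\}$.

On the ring, take $\xi(x,x\pm1)=\pm1$ and $\xi(x,x)=0$. This perturbation preserves the uniform distribution, so $\mathcal I_L(\xi)=1/2$. Direct calculation gives
$$\|\dot V\|_\mu\asymp\frac{\sin(2\pi/S)}{(1-\gamma p_*)^2}\asymp H^{3/2}.$$
Summing (20) over a basis gives $\mathcal R_L\gtrsim H^3$ for every $L$.
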